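# Localization, Poisson statistics and the width of the transition in the first eigenvalue problem for sparse random matrices with bounded, non-constant degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric $N\times N$ matrices whose non-zero entries are independent signs of mean $\Delta$, placed on a uniformly random graph with a fixed, rational, non-degenerate degree distribution on $\{3,\dots,K\}$. Adjacency matrices are included. At most one of the largest eigenvalues is described by the cavity method. We prove that the others converge to a Poisson process after a deterministic unfolding, that their spacing is $(\log N)^{-1+o(1)}$, and that each of their eigenvectors is localized in one ball of radius $(\log\log N)^{O(1)}$. When the critical bias is less than one, we also determine the finite-size scaling of the transition. The first eigenvector is either the cavity solution or localized, and the probability of the former passes from zero to one in a window of width $(\log N)^{-1+o(1)}$.

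## 1. Introduction

Spectral methods for ranking, clustering and optimization read their answer off the leading eigenvector of a large matrix. They rely on this vector being spread over the system, and fail when it collapses on a few sites. The same alternative decides whether the first unstable mode of a dilute magnet is collective or local.

The top of the spectrum is well understood in several ensembles. In dense matrices a bias produces a continuous transition with a window of width $N^{-1/3}$ [2]. In random regular graphs the non-trivial spectrum ends at the edge of the tree spectrum [3] and has Tracy–Widom fluctuations [4]. In sparse Erdős–Rényi graphs the extreme eigenvalues have Poisson statistics, and their eigenvectors sit on vertices of exceptionally large degree [5, 6]. None of these mechanisms applies when the degrees are bounded but not constant.

Kabashima, Takahashi and Watanabe [1] studied this case by the cavity method. For a mixture of two degrees they observed divergent eigenvector components that their equations could not handle, and they located the transition by assuming an $N^{-1/3}$ window. The method was developed further in [7, 8], and a related isolated eigenvalue was studied in [9]. In [7] the divergent components were modelled by a ball of vertices of high degree. Such balls also explain the doubly exponential Lifshitz tails on trees [11, 12], and they lead to the heuristic finite-size correction $(\log\log N)^{-2}$ proposed in [13] for normalized adjacency matrices. The description of a localized top eigenvector is left open in [10]. Discontinuous transitions in spiked matrices are discussed in [14].

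Here we determine the eigenvalue statistics, the eigenvectors and the critical window for the mixture ensembles of [1], with entries $\pm1$ and degrees at least three. The main difficulty is that the top eigenvalues come from defects of probability about $1/N$, built from purely discrete disorder. Poisson statistics require the probability of such a defect to vary regularly with its eigenvalue, in relative terms. We find the scale of this variation from both sides. One side uses a Sperner-type argument, an idea from the Anderson–Bernoulli model [16, 17]. To separate the defects from the rest of the graph we prove a Hardy inequality, using the polynomial method of [15].

Section 2 defines the model and states the results. Section 3 constructs the cavity solution. Section 4 reduces the problem to the defects, and section 5 studies their statistics. Section 6 completes the proofs, section 7 treats the examples of [1], and section 8 concludes.

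## 2. Model definition and results

### 2.1. The ensemble

Let $p$ be a distribution on $\{3,\dots,K\}$ with rational values and $0<p(K)<1$. Choose a simple graph uniformly among those with $Np(k)$ vertices of degree $k$, where $N\to\infty$ through the admissible values. Put independent signs $J_{ij}=J_{ji}$ of mean $\Delta\in[0,1]$ on its edges, and set all other entries of $J$ to zero. Let $\Lambda_1\ge\Lambda_2\ge\cdots$ be the eigenvalues, $v^1,v^2,\dots$ the unit eigenvectors, and $M=N^{-1/2}|\sum_i v^1_i|$. We write
$$q=K-1,\quad x=q^{-1/2},\quad \rho=2\sqrt q,\quad \ell=\log\log N,\quad \kappa=\pi^2\sqrt q\,(\log q)^2,$$
$$\bar d=\sum_k kp(k),\qquad r(k)=kp(k)/\bar d,\qquad b=\sum_k (k-1)r(k)<q.$$

In a *planted tree* every vertex independently has $k-1$ children with probability $r(k)$. The local limit $\mathcal T$ of the graph has a root $o$, joined with probability $p(k)$ to $k$ independent planted trees. All edges carry independent signs.

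For $\lambda\ge\rho$, iterate the recursion $g=(\lambda-\sum_c g_c)^{-1}$ over the children $c$ in a planted tree, starting from zero. The iterates increase to a limit $g\in(0,x]$. With independent copies $g_j$, define
$$T(\lambda)_{mn}=\binom{m+n}{n}\sum_k (k-1)r(k)\,\mathbb E\,(\lambda-g_1-\dots-g_{k-2})^{-m-n-1},\qquad m,n\ge0. \tag{1}$$
Its norm $\tau(\lambda)$ decreases continuously and strictly to zero. Set $\Delta_c=1/\tau(\rho)$, which may exceed one. For $\Delta\ge\Delta_c$ let $\lambda(\Delta)$ solve $\Delta\tau(\lambda)=1$. Section 3 constructs the corresponding cavity variable $V$, with $\mathbb EV^2=1$ and $M(\Delta):=\mathbb EV>0$.

### 2.2. Results

"Whp" means with probability tending to one. A unit vector $v$ is *extended* if, for one choice of overall sign, the empirical law of the $\sqrt N v_i$ is within $o(1)$ of the law of $V$ in Wasserstein-2 distance. It is *localized* if there is a vertex $i$ with $|v_i|\ge\ell^{-C}$ such that $v$ has norm at most $e^{-\ell^2}$ outside the ball of radius $\ell^{C}$ around $i$. Here $C$ depends only on $p$.

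**Theorem 1.** *Fix $\Delta\in[0,1]$. Let $\iota=1$ if $\Delta\ge\Delta_c$, and $\iota=0$ otherwise.*

*(a) If $\iota=1$, then whp $\Lambda_1=\lambda(\Delta)+o(1)$ and $v^1$ is extended.*

*(b) There are deterministic non-increasing functions $\mathcal N=\mathcal N_N$, independent of $\Delta$, such that $(\mathcal N(\Lambda_{\iota+k}))_{k\ge1}$ converges in finite-dimensional distributions to the arrival times of a Poisson process of rate one.*

*(c) For each fixed $k\ge1$, whp $v^{\iota+k}$ is localized and*
$$\Lambda_{\iota+k}=\rho-\kappa\ell^{-2}+O(\ell^{-3}\log\ell),\qquad \Lambda_{\iota+k}-\Lambda_{\iota+k+1}=(\log N)^{-1+o(1)}.$$

**Theorem 2.** *Suppose $\Delta_c<1$, let $\alpha>0$ be given by (7), and fix $C_*>\kappa/\alpha$. There are deterministic non-increasing functions $\Theta_N$ on the interval $|\Delta/\Delta_c-1|\le C_*\ell^{-2}$ with the following properties.*

*(a) For any sequence $\Delta$ in this interval, whp $v^1$ is either extended, with the law of $V$ at $\Delta_c$, or localized. The first alternative has probability $e^{-\Theta_N(\Delta)}+o(1)$. In particular,*
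$$\mathbb EM=M(\Delta_c)\,e^{-\Theta_N(\Delta)}+o(1).$$

*(b) Let $\Delta_N(y)=\inf\{\Delta:\Theta_N(\Delta)\le y\}$. For fixed $0<y<y'$ we have $\Theta_N(\Delta_N(y))\to y$ and*
$$\Delta_N(y)=\Delta_c\Big(1-\frac{\kappa/\alpha+o(1)}{\ell^2}\Big),\qquad \Delta_N(y)-\Delta_N(y')=(\log N)^{-1+o(1)}.$$

### 2.3. Conventions

We treat three cases together:

- **(P)** $\Delta<\Delta_c$ is fixed.
- **(F)** $\Delta\ge\Delta_c$ is fixed.
- **(C)** $\Delta=\Delta_c+O(\ell^{-2})$, with $\Delta_c<1$.

Constants $c,C>0$ may change from line to line. A quantity is *negligible* if it is $O(e^{-c\ell^3})$. The ball of radius $R$ around $i$ is $B_R(i)$. The norm of a tree is that of its adjacency matrix, and does not depend on the signs.

We compute in the configuration model, which is simple with probability bounded below. Statements that hold whp therefore transfer to our ensemble. Limits in law are transferred in section 6.2. We use two standard facts.

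*Local comparison.* Let $R\le\sqrt{\log N}$. The expected number of vertices whose $R$-ball is a given tree is $1+O(N^{-1+o(1)})$ times $N$ times its probability in $\mathcal T$. This follows by multiplying the successive pairing probabilities. For a fixed number of disjoint balls the expectations factorize with the same accuracy. By Chebyshev's inequality, the vertex average of a function of the $R$-ball that is bounded by $N^{o(1)}$ is whp within $N^{-1/3}$ of its mean in $\mathcal T$.

*Mass transport.* The tree $\mathcal T$ is unimodular [18]: for any isomorphism-invariant rule that sends mass between vertices, the root sends and receives the same expected mass. Seen from an edge, $\mathcal T$ consists of two independent planted trees.

## 3. Cavity approach to the extended state

### 3.1. The transfer matrix

For $|a|>2$ let $C_a$ have entries $\binom{m+n}{n}a^{-m-n-1}$. They are absolutely summable, so $C_a$ is of trace class and analytic in $a$. On Taylor coefficients, $C_a$ represents the map $f(y)\mapsto(a-y)^{-1}f((a-y)^{-1})$.

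A product $C_{a_1}\cdots C_{a_n}$ is thus a weighted composition with a Möbius map that sends the unit disc into a smaller disc. Let $g_j=1/(a_j-g_{j+1})$ be the $n$-periodic solution in the disc, and put $w=g_1\cdots g_n$. At the fixed point the weight is $w$ and the multiplier is $w^2$. The eigenvalues are therefore $w,w^3,w^5,\dots$, and [19]
$$\operatorname{tr}C_{a_1}\cdots C_{a_n}=\frac{w}{1-w^2}. \tag{2}$$

For real $a>2$ we have $C_a=\int_0^\infty e^{-at}u_tu_t^{\rm T}dt$ with $u_t=(t^n/n!)_n$ (compare [20]). So $C_a$ is positive and decreasing in $a$. The arguments in (1) are at least $\rho-(q-1)x=x+1/x$. Hence $0\le T(\lambda)\le bC_{x+1/x}$, and
$$\text{the second eigenvalue of }T(\lambda)\text{ is at most }bx^3<1. \tag{3}$$
Since the entries of $T$ are positive, $\tau$ is a simple eigenvalue with a positive eigenvector.

The $n$-th iterate $g^{(n)}$ satisfies $g-g^{(n)}=gg^{(n)}\sum_c(g_c-g_c^{(n-1)})$, so that
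$$\mathbb E|g-g^{(n)}|\le(bx^2)^n,\qquad bx^2<1. \tag{4}$$
This gives continuity of $T$ on $[\rho,\infty)$. The entries of $\lambda T(\lambda)$ are non-increasing, so $\tau$ decreases strictly to zero.

### 3.2. The first order field

Take $\lambda=\lambda(\Delta)$ in case (F) and $\lambda=\rho$ in case (C). Put $z=\Delta\tau(\lambda)$, which equals $1$ or $\Delta/\Delta_c$ respectively. For a square integrable function $F$ of the signed planted tree, let
$$\mathcal LF=g\sum_cJ_cF_c,\qquad m(F)=(\mathbb E[Fg^n])_{n\ge0},$$
where $F_c$ is evaluated on the subtree of the child $c$. An operator of this form also appears in [21]. We have
$$m(\mathcal LF)=\Delta T(\lambda)m(F),\qquad \|\mathcal LF\|_2^2\le bx^2\|F\|_2^2+C\|m(F)\|^2. \tag{5}$$
The identity follows by expanding $g^{n+1}$ in powers of $g_c$. In the inequality, the diagonal terms are bounded using $g\le x$. For $c\ne c'$ we expand $g^2=(a-g_c-g_{c'})^{-2}$, whose coefficients are summable because $a\ge\rho-(q-2)x>2$.

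Let $h_n=z^{-n}\mathcal L^n1$. By the identity, $m(h_n)$ converges exponentially to a positive multiple of the Perron vector of $T$. Applying the inequality to $h_{n+1}-h_n$ shows that $h_n$ converges exponentially in $L^2$ to some $h$ with $\mathcal Lh=zh$. The convergence is uniform in case (C), so the law and the second moments below converge to their values at $\Delta_c$. For $z=1$, the law of $(A,H)=(1/g,h/g)$ solves equation (9) of [1].

For an edge $e=(i\to j)$ of $\mathcal T$, let $g_e,h_e$ belong to the subtree on the side of $j$, and let $\bar e$ be the reversed edge. With sums over the edges leaving $i$, set
$$V_i=\frac{\sum_eJ_eh_e}{\lambda-\sum_eg_e},\qquad \chi_i=\sum_e\frac{J_eh_e-g_eh_{\bar e}}{1-g_eg_{\bar e}}.$$
Scale $h$ so that $V=V_o$ has $\mathbb EV^2=1$. Expanding the denominator shows that $\mathbb EV$ is a positive combination of the entries of $m(h)$, so $\mathbb EV>0$.

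The recursions give $V_i=(zh_{\bar e}+g_{\bar e}J_eh_e)/(1-g_eg_{\bar e})$ for each $e=(i\to j)$, and symmetrically for $V_j$. Hence $J_eV_j-g_eV_i$ equals $J_eh_e$ plus $z-1$ times the term of $\chi_i$ indexed by $e$. Summing over $e$ gives
$$\sum_jJ_{ij}V_j=\lambda V_i+(z-1)\chi_i. \tag{6}$$
Now take $\Delta=\Delta_c$ and insert the same expression for $V_i$ into each term of $\mathbb E[V\chi_o]$. The terms in $h_e^2$ and $h_{\bar e}^2$ cancel by symmetry, leaving
$$\alpha:=\mathbb E[V\chi_o]=\bar d\,\Delta_c\,\mathbb E\frac{h_eh_{\bar e}}{1-g_eg_{\bar e}}=\bar d\,\Delta_c\|m(h)\|^2>0. \tag{7}$$

### 3.3. A test vector

Let $n=\lceil\ell\rceil$. In $V$, replace $h$ by $h_n$ and every $g$ by $g^{(n^2)}$. By (4), this gives a function of a ball of radius $O(\ell^2)$ that is bounded by $(\log N)^C$ and lies within $(\log N)^{-c}$ of $V$ in $L^2$. Evaluate it on the graph, with value zero where the ball is not a tree, and normalize.

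By (6) and local comparison, the resulting unit vector $\psi$ is whp extended, has $\|\psi\|_\infty\le(\log N)^CN^{-1/2}$, and satisfies
$$\|(J-\lambda)\psi\|\le C|z-1|+(\log N)^{-c},\qquad \langle\psi,J\psi\rangle=\lambda+(z-1)\mathbb E[V\chi_o]+O((\log N)^{-c}). \tag{8}$$

## 4. Separation of the defects from the bulk

### 4.1. Graphs with few cycles

**Lemma 3.** *Let $A$ be a signed adjacency matrix of a finite graph with degrees at most $K$ and at most one cycle in each component. Put $e(f)=x\langle f,(\rho-A)f\rangle$. Then for every $s\ge1$,*
$$\sum_{i:\,|B_s(i)|\le q^s/2}f_i^2\le2s^2e(f). \tag{9}$$
*If $|B_s(i)|\le\delta q^s$ on the support of $f$, with $\delta\le 1$, then*
$$\sqrt{e(f)}\ge\Big(2\sin\frac{\pi}{2s+2}-4\sqrt\delta\Big)\|f\|. \tag{10}$$

*Proof.* Replacing $f$ by $|f|$, we may take all signs positive. Orient each tree away from a leaf. In a component with a cycle, orient the cycle cyclically and the other edges away from it. Every vertex then has at most one parent and at most $q$ children.

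Let $(Sf)_c=xf_{\mathrm{parent}(c)}$, with value zero if $c$ has no parent. Then $A=\sqrt q(S+S^{\rm T})$, $\|S\|\le1$, and $\|S^kf\|^2=\sum_iz_k(i)f_i^2$ with $z_k(i)\le\min(1,|B_k(i)|q^{-k})$. In particular $S^k\to0$.

As in [22], put $\phi_k=(1-S^{\rm T}S)^{1/2}S^kf$ for $k\ge0$, and $\phi_{-1}=0$. Telescoping gives
$$\sum_{k\ge j}\|\phi_k\|^2=\|S^jf\|^2,\qquad \sum_{k\ge0}\|\phi_k-\phi_{k-1}\|^2=\|f\|^2-\|Sf\|^2+\|f-Sf\|^2=e(f).$$
By Cauchy–Schwarz, $\sum_i(1-z_s(i))f_i^2=\sum_{k<s}\|\phi_k\|^2\le s^2e(f)$. This proves (9).

For (10), replace $\phi_k$ by zero for $k\ge s$. This changes the sequence by at most $\sqrt\delta\|f\|$ in norm, and its gradient by at most twice as much. The lowest Dirichlet eigenvalue of a path with $s$ interior sites is $4\sin^2(\pi/(2s+2))$, and (10) follows. ∎

### 4.2. Dense vertices

Let $\mathcal D(s,\delta)=\{i:|B_s(i)|\ge\delta q^s\}$.

**Lemma 4.** *There are $c,C$ with the following property. Let $\delta\le1/2$ and $\Gamma=c\delta^Cq^s$, and suppose $R+s\le\min(c\Gamma,\sqrt{\log N})$. Then $\mathbb P(i\in\mathcal D(s,\delta))\le e^{-\Gamma}$. The graph induced on the $R$-neighbourhood of $\mathcal D(s,\delta)$ contains a cycle with probability $O(e^{-\Gamma}+N^{-1})$. It has a component with two cycles with probability $O(N^{-1})$.*

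*Proof.* In a component, choose a maximal set of points of $\mathcal D(s,\delta)$ at mutual distances greater than $2s$. This set is connected by steps of length at most $R'=2R+4s+1$. We encode a connected family of $m$ such points by a starting vertex, a plane tree, and a sequence of half-edge numbers for each step. There are at most $N(4K^{R'+1})^m$ codes. We only need $m\le m_0=\lceil2\Gamma^{-1}\log N\rceil$.

Fix a code. Reveal the connecting paths, and then the $m$ balls of radius $s$, generation by generation. Stop if two balls meet. Let $Z_j$ be the total size of generation $j$, and fix $b<b'<q$. Only $N^{o(1)}$ vertices are revealed, so each new vertex has conditional mean forward degree at most $b'$. At most $mR'$ vertices were revealed on the paths. By Azuma's inequality,
$$Z_{j+1}\le b'Z_j+qmR'+\epsilon mq^s$$
except with probability $\exp(-c\epsilon^2mq^s)$.

Apply this to the last $k=\lceil C\log(1/\delta)\rceil$ generations, with $\epsilon=c\delta q^{-k}$. For earlier generations use $Z_j\le2mq^j$. The total volume is then at most $Cmq^s((b'/q)^k+q^k\epsilon)<\delta mq^s$. For suitable constants in $\Gamma$, all $m$ balls are therefore dense with probability at most $e^{-3\Gamma m}$. The case $m=1$ is the first claim. The case $m=m_0$ excludes larger families, except with probability $O(N^{-1})$.

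Now continue the exploration to distance $R+2s+1$ from the $m$ points. If the component has $j$ independent cycles, at least $j$ pairings hit a vertex already seen. There are at most $mK^{R'+2}$ pairings, and each does so with conditional probability at most $CmK^{R'+1}/N$. Such a step leaves the Azuma martingale unchanged, so for prescribed steps the two bounds multiply. For $j=1,2$ the total probability is at most
$$N\sum_m(4K^{R'+1}e^{-3\Gamma})^m\,(Cm^2K^{2R'+3}/N)^j=O(N^{1-j}e^{-\Gamma}).\qquad∎$$

### 4.3. A Hardy inequality on the random graph

Fix a large integer $r_0$. Let $U_i=1$ if there are fewer than $q^{r_0}/2$ non-backtracking walks of length at most $r_0$ from $i$, and $U_i=0$ otherwise. In $\mathcal T$, $\mathbb P(U_o=0)\to0$ as $r_0\to\infty$. In cases (F) and (C) we can therefore assume that $\langle\psi,U\psi\rangle\ge1/2$ whp.

**Proposition 5.** *For a sufficiently small constant $\theta>0$, whp $J+\theta U$ has at most one eigenvalue above $\rho+N^{-1/20}$. In case (P) it has none.*

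*Proof. Step 1: the cover.* Let $J_\theta=J+\theta U$, and let $\tilde J_\theta$ be its lift to the universal cover. By (9), on every subtree of the cover and for $\lambda\ge\rho$,
$$\lambda-\tilde J_\theta\ge(1-2r_0^2\theta)(\lambda-\tilde J_0).$$
Thus $\|\tilde J_\theta\|\le\rho$. Moreover, adding $\theta U$ changes the root Green function $g$ of any planted subtree by $O(\theta)$, uniformly in $\lambda\ge\rho$.

*Step 2: expansion in $1/N$.* We follow [15]. With $\tilde\imath$ any lift of $i$, put
$$F_N(f)=\mathbb E\Big[\operatorname{tr}f(J_\theta)-\sum_if(\tilde J_\theta)_{\tilde\imath\tilde\imath}\Big].$$
Then $|F_N(f)|\le2N\|f\|$, where $\|f\|$ is the maximum on $[-K-1,K+1]$.

If $f$ is a polynomial of degree $n$, then $F_N(f)$ is a sum over closed walks whose lifts are not closed. The weight of a walk is determined by a connected subgraph with $e\le Q=Cn$ edges and $v\le e$ vertices, of which $v_k$ have degree $k$. Up to a factor independent of $N$, the expected number of copies of this subgraph is
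$$\prod_k(Np(k))_{v_k}\Big/\prod_{j<e}(N\bar d-2j-1),$$
where $(a)_v$ is a falling factorial. With $t=1/N$, it follows that $tF_N(f)=P_f(t)/\prod_{j<Q}(1-(2j+1)t/\bar d)$, where $\deg P_f\le Q+1$ and $P_f(0)=0$.

On $[0,cQ^{-2}]$ the denominator lies in $[1/2,1]$, and the admissible values of $t$ have gaps $O(c^2Q^{-4})$. Markov's inequality says that $\|P'\|\le2(\deg P)^2\|P\|/a$ on an interval of length $a$. For small $c$ it gives first $|P_f|\le C\|f\|$ on the whole interval, and then $|P_f'|\le CQ^4\|f\|$ and $|P_f''|\le CQ^8\|f\|$. So $\nu(f)=P_f'(0)$ satisfies
$$|\nu(f)|\le Cn^4\|f\|,\qquad|F_N(f)-\nu(f)|\le Cn^8\|f\|/N.$$
For $N<Q^2/c$ the second bound follows from the first and from $|F_N(f)|\le2N\|f\|$. Expanding in Chebyshev polynomials, we extend $\nu$ to a compactly supported distribution with
$$|F_N(f)-\nu(f)|\le C\|f\|_{C^{10}}/N \tag{11}$$
for smooth $f$, uniformly in $\Delta$.

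*Step 3: the cycles.* Neighbourhoods with two cycles contribute $O(1/N)$ to each moment, so $\nu$ comes from isolated cycles. The mean number of $n$-cycles tends to $b^n/2n$. In the limit, the vertices on a cycle independently have degree $k$ with probability $(k-1)r(k)/b$, and each carries $k-2$ planted trees.

For large $|\lambda|$, eliminate these trees by a Schur complement. This leaves a periodic Jacobi matrix with diagonal $a_j=\lambda-\theta U_j-\xi_j$, where $\xi_j$ is the sum of the root Green functions of the trees at $j$. With Bloch phase $\varphi$ its determinant is $w+w^{-1}-2\sigma\cos\varphi$. Here $w$ is as in (2) and $\sigma$ is the product of the signs on the cycle.

The graph corresponds to $\varphi=0$, where the determinant is $(1-\sigma w)^2/w$. The cover corresponds to averaging over $\varphi$, and the mean logarithm of the determinant is $-\log w$. The trace of a resolvent is $\partial_\lambda\log\det$, and the eliminated trees contribute equally on both sides. Hence
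$$\nu\big((\lambda-\cdot)^{-1}\big)=\partial_\lambda\sum_{n\ge1}\frac{b^n}{n}\,\mathbb E\log(1-\sigma w). \tag{12}$$

*Step 4: a determinant.* Let $t_j$ record the first $r_0$ generations of the branch at $j$. The $t_j$ are i.i.d. and take finitely many values. Given all of them, the $a_j$ are independent, and the law of $a_j$ depends only on $t_{j-r_0},\dots,t_{j+r_0}$.

Define a block matrix $\mathbf T_\theta(\lambda)$, indexed by words of length $2r_0$. Its block from $(t_{-r_0},\dots,t_{r_0-1})$ to $(t_{1-r_0},\dots,t_{r_0})$ is $b\,\mathbb P(t_{r_0})\,\mathbb E[C_{a_0}\mid t]$, and the other blocks vanish. By (2),
$$\operatorname{tr}\mathbf T_\theta^n=b^n\,\mathbb E\frac{w}{1-w^2}.$$

The functions $1/a_j$ are power series in $1/\lambda$ with non-negative coefficients and no constant term. By step 1, they and $\mathbf T_\theta$ are analytic on $|\lambda|>\rho$, where $|w|\le(x+C\theta)^n$. Choose $\theta$ with $b(x+C\theta)^2<1$, and put $d(\lambda)=\det(1-\Delta\mathbf T_\theta(\lambda))$.

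The sign $\sigma$ is independent of $w$ and has mean $\Delta^n$. Also $\log(1-\sigma w)+\sigma w/(1-w^2)=O(|w|^2)$. So (12) equals $d'/d$ plus a function analytic on $|\lambda|>\rho$. By Stieltjes inversion, the restriction of $\nu$ to $(\rho,\infty)$ is the counting measure of the zeros of $d$.

*Step 5: counting zeros.* Comparing traces of powers gives $\det(1-\zeta\mathbf T_0)=\det(1-\zeta T)$. As $\theta\to0$, $\mathbf T_\theta\to\mathbf T_0$ in trace norm, uniformly in $\lambda\ge\rho$. By (3) and Hurwitz's theorem, for small $\theta$ the operator $\mathbf T_\theta(\lambda)$ has at most one eigenvalue of modulus at least one, counted with multiplicity. In case (P), the same argument shows that $d$ has no zero on $(\rho,\infty)$.

At a real zero of $d$, the number $1/\Delta$ is therefore the spectral radius of $\mathbf T_\theta(\lambda)$ and a simple eigenvalue. The entries of $\lambda\mathbf T_\theta(\lambda)$ are non-negative and non-increasing, so its spectral radius is non-increasing. Hence $d$ has at most one zero on $(\rho,\infty)$, and this zero is simple.

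Apply (11) to a smooth function that rises from zero at $\rho+N^{-1/20}/2$ to one at $\rho+N^{-1/20}$. The cover contributes nothing. So the expected number of eigenvalues above $\rho+N^{-1/20}$ is $o(1)$ in case (P), and at most $1+o(1)$ otherwise. In cases (F) and (C) there is whp at least one such eigenvalue, because $\langle\psi,J_\theta\psi\rangle\ge\rho+\theta/3$. Whp there is then exactly one. ∎

Let $\mathcal D_1=\mathcal D(\lceil\sqrt\ell\rceil,1/2)$, and let $J_1$ be the restriction of $J$ to the complement of $\mathcal D_1$.

**Corollary 6.** *Whp $J_1$ has at most one eigenvalue above $\rho-c/\ell$, and none in case (P).*

*Proof.* Whp no $r_0$-ball contains two cycles. In a ball with one cycle, at most $4q^{r_0-3}$ non-backtracking walks from the centre take three or more steps on the cycle. At most five of the other walks end at any given vertex. Hence $\{U=0\}\subset\mathcal D(r_0,1/15)$. By Lemma 4, for large $r_0$ each component of $\{U=0\}$ whp has at most one cycle.

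By Proposition 5 there is a vector $u$ of bounded norm, equal to zero in case (P), such that
$$\mathcal E(f):=\langle f,(\rho+N^{-1/20}-J)f\rangle+\langle f,u\rangle^2\ge\theta\|Uf\|^2\quad\text{for all }f.$$
The form $\mathcal E$ is non-negative and bounded, so $\mathcal E(f-Uf)\le2\mathcal E(f)+C\|Uf\|^2\le C\mathcal E(f)$. If $f$ vanishes on $\mathcal D_1$, then (9) on $\{U=0\}$ gives $\|f-Uf\|^2\le C\ell\,\mathcal E(f-Uf)$. Thus $\|f\|^2\le C\ell\,\mathcal E(f)$, and we restrict to $f\perp u$. ∎

### 4.4. Cores and defects

Let $R_0=\lfloor\log_q\log N\rfloor-C_0$. Choose the constant $C_0$ so that, with probability at least $N^{-1/4}$, all vertices within distance $R_0$ of $o$ have degree $K$. Put
$$E_-=\rho-\pi^2\sqrt q/R_0^2,\qquad s=R_0-C_1,\qquad\delta=\ell^{-4},\qquad L=\lceil\ell^6\rceil,$$
where $C_1$ is a large constant. In the graph or in $\mathcal T$, a *core* is a vertex of $\mathcal D(s,\delta)$. A *defect* is a component of the $L$-neighbourhood of the cores. Its *level* is its norm.

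By (10), if $f$ is supported on a forest and vanishes on the cores, then
$$\langle f,Jf\rangle\le(E_--2\ell^{-3})\|f\|^2. \tag{13}$$

Let $P$ be the projection onto vectors that vanish on the cores.

**Lemma 7.** *Let $H$ be symmetric, with $\|H\|\le2K$ and $PHP\le E_--\ell^{-3}$. Suppose that $H$ enlarges the support of any vector carried by the defects by at most one step. Then a unit eigenvector $v$ with eigenvalue $\Lambda\ge E_-$ has negligible norm at distance at least $L$ from the cores, and norm at least $c\ell^{-3}$ on the cores.*

*Proof.* We have
$$Pv=\sum_{n\ge0}\frac{(PHP+2K)^n}{(\Lambda+2K)^{n+1}}\,PH(1-P)v.$$
The $n$-th term has norm at most $Ce^{-cn\ell^{-3}}\|(1-P)v\|$. For $n\le L-2$ it is supported within distance $L-1$ of the cores. ∎

We next isolate the extended state, in cases (F) and (C). By Lemma 4, the $L$-neighbourhood of $\mathcal D_1$ is whp a forest. Together with the defects it covers at most $N\exp(-cq^{\sqrt\ell})$ vertices. Any vector with entries at most $C^LN^{-1/2}$ has negligible norm on this set.

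In particular (8) also holds for $J_1$. By Corollary 6, the top eigenvector $\Psi$ of $J_1$ is within $o(1)$ of $\psi$. Its eigenvalue $\mu$ differs from the Rayleigh quotient of $\psi$ by at most a constant times the squared residual divided by the gap. Hence
$$\mu=\lambda(\Delta)+O((\log N)^{-c})\ \text{ in (F)},\qquad \mu=\rho+\alpha(\Delta/\Delta_c-1)+o(\ell^{-2})\ \text{ in (C)}. \tag{14}$$

The overlap of $\Psi$ with the constant unit vector tends to $\mathbb EV>0$. So $\Psi$ is negligibly close to the normalization of $(J_1+K)^L\mathbf 1$, whose entries are at most $C^LN^{-1/2}$. Therefore $\Psi$ is negligible on the defects and on the $L$-neighbourhood of $\mathcal D_1$. Set it to zero there and renormalize. Then $(J-\mu)\Psi$ is negligible.

Put $H=J-K\Psi\Psi^{\rm T}$, with $\Psi=0$ in case (P). Up to negligible errors, the eigenvalues of $J$ above $1$ are those of $H$, together with $\mu$ in cases (F) and (C).

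We claim that $H$ satisfies the hypotheses of Lemma 7. Choose functions with $\eta_1^2+\eta_2^2=1$ that vary by $O(1/L)$ along edges, such that $\eta_2=0$ on $\mathcal D_1$ and $\eta_1=0$ outside its $L$-neighbourhood. Then
$$\langle f,Hf\rangle=\sum_{a=1,2}\langle\eta_af,H\eta_af\rangle+O(L^{-2})\|f\|^2.$$
For $f=Pf$, the first term is bounded by (13) and the second by Corollary 6. This proves the claim.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $J$ restricted to the union of the defects. Fix $k$ and suppose $\lambda_k\ge E_-$. By interlacing, the $k$-th eigenvalue of $H$ is at least $\lambda_k$. Truncating the first $k$ eigenvectors of $H$ by Lemma 7 gives the opposite bound, up to a negligible error. Thus
$$\text{the }k\text{-th eigenvalue of }H\text{ is negligibly close to }\lambda_k. \tag{15}$$

## 5. Statistics of the defects

This section takes place in $\mathcal T$. Label potential vertices by words. To each non-empty word attach an independent bit, *open* with probability $\beta=r(K)$, and an independent number $k'$ with law $r$ conditioned on $k'<K$. The degree of a vertex is $K$ if its bit is open, and $k'$ otherwise.

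Let $\lambda_o$ be the level of the defect of $o$ if $o$ is a core, and $-\infty$ otherwise. It is a non-decreasing function of the bits.

### 5.1. Shape of a defect

**Lemma 8.** *There is a constant $C_2$ such that the following holds for $R\le\sqrt{\log N}$, even conditionally on the root degree and all $k'$. The ball $B_R(o)$ contains a core with probability at most $\exp(-\ell^{-C_2}\log N)$. It contains more than $W=\ell^{C_2}$ cores with probability at most $N^{-5}$.*

*Proof.* Let $j=\lceil C\log\ell\rceil$ with $C$ large. The $s$-ball of a core consists of $O(q^j)$ nearby vertices and at most $2q^j$ subtrees of depth $s-j$. Each subtree has at most $2q^{s-j}$ vertices, and all but at most one consist of descendants of their top vertex. So some vertex $y$ at distance $j$ from the core has at least $\delta q^{s-j}/4$ descendants within $s-j$ generations.

For any word $y$, consider the words that extend $y$ by $s-2j$ letters. Let $S_y$ be the total number of descendants that they would have within $j$ generations. For the vertex just found, $S_y\ge\delta q^{s-j}/8$.

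The summands of $S_y$ are independent, at most $2q^j$, and have mean at most $2(q-1+\beta)^j$. By Hoeffding's inequality,
$$\mathbb P(S_y\ge\delta q^{s-j}/8)\le\exp(-c\delta^2q^{s-2j})\le\exp(-\ell^{-C}\log N).$$
The sums $S_y$ are independent for distinct words whose lengths are congruent modulo $j$. There are at most $K^{R+j+1}$ relevant words, and each serves at most $K^j$ cores. A union bound over single words, and over sets of $\ell^{C+1}$ words in one residue class, proves the two claims. ∎

Call a defect *small* if it has at most $W$ cores. Its diameter is then at most $D=(2L+1)W$. Give the vertices independent uniform marks, and let the core with the least mark *represent* its defect. Define
$$\mathcal N(E)=N\,\mathbb P(o\text{ represents a small defect of level}\ge E).$$
Lemma 8 gives
$$\mathcal N(E)\le N\,\mathbb P(\lambda_o\ge E)\le W\mathcal N(E)+N^{-4}. \tag{16}$$

Let $\Pi_R(E)$ be the probability that $B_R(o)$ has norm at least $E$. Suppose this happens, with $E\ge E_-$. By (13) and Lemma 7, the ball contains a core of a defect of level at least $E-\zeta$, where $\zeta$ is negligible. Mass transport gives
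$$\Pi_R(E)\le K^{R+1}\,\mathbb P(\lambda_o\ge E-\zeta). \tag{17}$$

**Lemma 9.** *Let $\phi$ be the positive unit eigenvector of the unsigned adjacency matrix of a small defect of level $\lambda\ge E_-$. There is a core $i$ with $\phi_i\ge\ell^{-C}$. For any such core, at least $\ell^{-2C}q^s/4$ vertices $u$ at distance $s$ from $i$ have $\phi_u\ge\ell^{-C}q^{-s/2}/4$.*

*Proof.* The first claim follows from Lemma 7. Let $y_k$ be $q^{-k/2}$ times the sum of $\phi$ over the sphere of radius $k\ge1$ around $i$, and let $y_0=K\phi_i/q$. Write $E_-=\rho\cos\vartheta$, so that $\vartheta=\pi/R_0+O(R_0^{-3})$.

Summing the eigenvalue equation over spheres gives $y_1\ge\frac32y_0\cos\vartheta$ and $y_{k+1}\ge2y_k\cos\vartheta-y_{k-1}$ for $k\ge1$. Since $\sin k\vartheta>0$ for $1\le k\le s$, we obtain
$$y_s\ge y_0\cos s\vartheta+(y_1-y_0\cos\vartheta)\frac{\sin s\vartheta}{\sin\vartheta}\ge y_0\Big(\frac{C_1}{2}-1-o(1)\Big)\ge\phi_i.$$
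The sphere has at most $2q^s$ vertices. Those with $\phi_u<\phi_iq^{-s/2}/4$ therefore contribute at most $\phi_i/2$ to $y_s$. By Cauchy–Schwarz, the others number at least $\phi_i^2q^s/4$. ∎

### 5.2. The scale on which the tail varies

**Proposition 10.** *For each fixed $\gamma\in(0,1)$, uniformly in $E\ge E_-$,*
$$\mathcal N\big(E+(\log N)^{-1-\gamma}\big)\ge(1-o(1))\,\mathcal N(E)-N^{-2}, \tag{18}$$
$$\mathcal N\big(E+(\log N)^{-1+\gamma}\big)\le o(1)\,\mathcal N(E)+N^{-2}. \tag{19}$$

*Proof of (18).* Put $\eta=(\log N)^{-1-\gamma}$. Let $\mathcal A$ be the event that $o$ is a core as in Lemma 9 of a small defect with level in $[E,E+\eta]$. By mass transport, $\mathcal N(E)-\mathcal N(E+\eta)\le N\mathbb P(\mathcal A)$.

Let $j=\lfloor\gamma\ell/(5\log K)\rfloor$. The *block* of a vertex at depth $s$ consists of its $2^j$ descendants at depth $s+j$ that are reached through first and second children only. They exist because all degrees are at least three. Let $m$ be the total number of sites in the blocks. Condition on all variables except the bits at these sites.

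On $\mathcal A$, Lemma 9 supplies at least $\ell^{-C}q^s$ *heavy* blocks, namely those below the vertices $u$ of that lemma. In particular $m\ge\ell^{-C}2^j\log N$. The eigenvalue equation shows that $\phi$ decreases by a factor of at most $K$ along an edge. So each site $w$ of a heavy block has
$$\phi_w^2\ge\ell^{-C}q^{-s}K^{-2j}>2K\eta.$$
Opening a closed site $w$ of this kind adds a new neighbour of $w$ to the defect. Extending $\phi$ by the value $\phi_w/\lambda_o$ there raises the Rayleigh quotient by at least $\phi_w^2/2K$. The new value of $\lambda_o$ thus exceeds $E+\eta$.

We remove two events from $\mathcal A$. The first is that more than $\beta m+3\sqrt{m\log N}$ sites are open. The second is that more than $\ell^{-C}q^s/2$ blocks have fewer than $(1-\beta)2^{j-1}$ closed sites. There are $O(\log N)$ blocks, and each is of this kind with probability at most $e^{-c2^j}$. By Hoeffding's inequality and a union bound over sets of blocks, both events have probability $O(N^{-5})$. On what remains of $\mathcal A$, opening a uniformly chosen closed site gives $\lambda_o>E+\eta$ with probability at least $\ell^{-C}$.

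Now start with all $m$ sites closed and open them in uniformly random order. Let $\omega_k$ be the configuration after $k$ steps. Let $w_k$ be the binomial$(m,\beta)$ weights, and put $\bar w_k=\sum_{n\ge k}w_n$. Then
$$\mathbb P(\mathcal A)=\mathbb E\sum_kw_k\mathbf 1\{\omega_k\in\mathcal A\}.$$

Put $\epsilon=\sqrt{(\log N)/m}\le\ell^C2^{-j/2}$. For $k\le\beta m+4\sqrt{m\log N}$ we have $w_{k+1}/w_k\ge1-C\epsilon$. Hence $w_k\le C\epsilon\bar w_k$ whenever $\omega_k\in\mathcal A$.

Let $k_0$ be the time of the first visit to $\mathcal A$. By monotonicity of $\lambda_o$, each visit is the last one with conditional probability at least $\ell^{-C}$. Given the past at time $k_0$, the expected number of visits is thus at most $\ell^C$. Moreover, $\lambda_o\ge E$ from time $k_0$ on. Since $\bar w_k$ is decreasing,
$$\mathbb P(\mathcal A)\le C\epsilon\,\ell^C\,\mathbb E[\bar w_{k_0};k_0<\infty]\le\ell^C2^{-j/2}\,\mathbb P(\lambda_o\ge E).$$
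Average over the conditioning and use (16). As $2^{j/2}\ge(\log N)^{c\gamma}$, this proves (18).

*Proof of (19).* Put $\eta=(\log N)^{-1+\gamma}$ and $t=c\eta$. Close each open bit independently, so that $\beta$ becomes $\beta^{1+t}$. Write $\Pi'$ for probabilities with this new parameter.

Suppose that $B_D(o)$ originally has norm at least $E+\eta$. Each of its edges is deleted with probability $O(t)$, so the quadratic form of its positive eigenvector loses $O(t)$ on average. For small $c$, with probability at least $1/2$ one of the resulting pieces has norm at least $E+\eta/2$.

That piece lies in the tree generated from its top vertex by the new bits. There are at most $K^{D+1}$ possible top vertices, and a planted tree has the law of the subtree of a child of $o$. Hence
$$\Pi_D(E+\eta)\le2K^{D+1}\,\Pi'_{D+1}(E+\eta/2).$$

For an increasing event $\mathcal B$ that depends on finitely many independent bits, $\mathbb P_{\beta^{1+t}}(\mathcal B)\le\mathbb P_\beta(\mathcal B)^{1+t}$ [23, Theorem 2.38]. We apply this conditionally on the root degree and the $k'$. By (13) our event requires a core, so Lemma 8 bounds its conditional probability. We obtain
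$$\Pi'_{D+1}(E+\eta/2)\le\exp(-t\ell^{-C_2}\log N)\,\Pi_{D+1}(E+\eta/2).$$
Finally, $\mathcal N(E+\eta)\le N\Pi_D(E+\eta)$. Together with (16) and (17), this gives
$$\mathcal N(E+\eta)\le\exp\big(\ell^C-c\ell^{-C_2}(\log N)^\gamma\big)\,\big(\mathcal N(E)+N^{-4}\big).\qquad∎$$

A full ball of radius $R_0$ has norm at least $\rho\cos(\pi/(R_0+2))\ge E_-+c\ell^{-3}$. By (16), $\mathcal N(E_-+c\ell^{-3})\to\infty$. Proposition 10 therefore applies near the quantiles $E_y=\inf\{E:\mathcal N(E)\le y\}$. For fixed $0<y<y'$ it yields
$$\mathcal N\big(E_y+O((\log N)^{-2})\big)\to y,\qquad E_y-E_{y'}=(\log N)^{-1+o(1)}. \tag{20}$$

## 6. Proofs of the theorems

### 6.1. Defects in the graph

By Lemma 4, there is no cycle in the $(10D+1)$-neighbourhood of the cores, except with probability $\exp(-\ell^{-C}\log N)$. By Lemma 8 and local comparison, whp all defects are then small trees.

Lemma 4 also shows that whp $\mathcal D(s',\delta)$ is empty for $s'=\lceil\log_q\log N+C\log\ell\rceil$. By (10), all levels are at most
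$$\rho-\kappa\ell^{-2}+O(\ell^{-3}\log\ell). \tag{21}$$
On the other hand, $E_-=\rho-\kappa\ell^{-2}+O(\ell^{-3})$.

Fix $y>0$. Two disjoint subtrees of $\mathcal T$ lie on opposite sides of some edge. By mass transport, (16), (17) and (20), the probability that $B_{10D}(o)$ contains two disjoint subtrees of norm at least $E_y$ is at most
$$K^{CD}\,\Pi_{20D+1}(E_y)^2\le N^{-2+o(1)}.$$

Let $\mathcal G$ be the event that the above neighbourhood of the cores has no cycle, and that no tree ball of radius $10D$ contains two such subtrees. Then $\mathbb P(\mathcal G^c)\le\exp(-\ell^{-C}\log N)$.

On $\mathcal G$, no small defect has two eigenvalues at least $E_y$. Indeed, after the signs are gauged away, the positive and negative parts of its second eigenvector would each have Rayleigh quotient at least $E_y$. This would give two disjoint subtrees of norm at least $E_y$.

### 6.2. Proof of Theorem 1

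Count the vertices whose $3D$-ball is a tree and which represent a small defect of level at least $E_y$. This property and the level are determined by the ball.

By local comparison, tuples of counted vertices with disjoint balls have asymptotically the factorial moments of a Poisson process with tail intensity $\mathcal N$. Tuples with intersecting balls occur only on $\mathcal G^c$. The total count is at most $K^{6D+1}$ times the largest number of counted vertices with disjoint balls, and that number has bounded moments. By Cauchy–Schwarz, the intersecting tuples contribute $o(1)$.

The same calculation applies jointly with the numbers of loops and double edges, since on $\mathcal G$ these do not meet the counted balls. The joint factorial moments factorize in the limit, so the Poisson limit survives conditioning on simplicity.

As $y$ is arbitrary, (20) shows that $(\mathcal N(\lambda_k))_k$ converges to the arrival times of a Poisson process of rate one. In particular, whp $\lambda_k\ge E_-$. Proposition 10 gives $\lambda_k-\lambda_{k+1}=(\log N)^{-1+o(1)}$.

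In case (F), $\mu$ exceeds all levels by at least $c\ell^{-2}$, by (14) and (21). By (15), $\Lambda_{\iota+k}$ is therefore negligibly close to $\lambda_k$ in both cases (P) and (F). By (18), this error does not affect the unfolded limit. This proves (b) and the eigenvalue estimates in (c).

By Lemma 7, the top eigenvector of the $k$-th defect, extended by zero, has a negligible residual for $J$. The other eigenvalues of $J$ are at distance at least $(\log N)^{-2}$. So $v^{\iota+k}$ is negligibly close to this vector, and it is localized by Lemma 9. In case (F), $v^1$ is close to $\Psi$ for the same reason, and hence to $\psi$. This proves (a). ∎

### 6.3. Proof of Theorem 2

We need $\mu$ to a much higher precision than (14). In $\mathcal T$, let
$$Z_n(\Delta)=\mathbb E\big[((J_1+K)^n\mathbf 1)_o;\ o\notin\mathcal D_1\big].$$
Since $\mathcal D_1$ does not depend on the signs, $Z_n$ is a polynomial in $\Delta$ with non-negative coefficients. Hence $f_n=n^{-1}\log Z_n$ is convex in $\log\Delta$.

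For $n=L$ and $n=2L$, local comparison and Corollary 6 show that whp
$$Z_n(\Delta)=a_N(\mu+K)^n\,(1+O(e^{-c\ell^3})).$$
Here $a_N=N^{-1}\langle\mathbf 1,\Psi\rangle^2$ tends to $M(\Delta_c)^2>0$. Define a deterministic function $\mu_N(\Delta)$ by
$$\log(\mu_N+K)=2f_{2L}-f_L.$$
The amplitude $a_N$ cancels, so whp $\mu$ is negligibly close to $\mu_N(\Delta)$.

The same formula and (14) give, for $n=L,2L$,
$$f_n(\Delta)=\log(\rho+K)+\frac{\alpha}{\rho+K}\log\frac{\Delta}{\Delta_c}+o(\ell^{-2}).$$
This holds along every sequence in case (C), hence uniformly on each interval of width $O(\ell^{-2})$ around $\Delta_c$. Convexity allows us to differentiate the expansion. It follows that
$$\mu_N(\Delta_c)=\rho+o(\ell^{-2}),\qquad\mu_N'(\Delta)=\alpha/\Delta_c+o(1), \tag{22}$$
uniformly on the interval of the theorem.

Set $\Theta_N(\Delta)=\mathcal N(\mu_N(\Delta))$. By section 6.2, $\mathcal N(\lambda_1)$ converges to an exponential variable of mean one. Together with (20), this shows that
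$$\mathbb P(\mu>\lambda_1)=e^{-\Theta_N(\Delta)}+o(1),$$
and that whp $|\mu-\lambda_1|\ge(\log N)^{-2}$. By (15), $\Lambda_1$ is then an isolated eigenvalue, negligibly close to $\max(\mu,\lambda_1)$.

If $\mu>\lambda_1$, then $v^1$ is close to $\Psi$, so it is extended and $M=M(\Delta_c)+o(1)$. Otherwise it is localized on the first defect and $M=o(1)$. This proves (a).

Finally, $E_y\ge E_-$, and a level at least $E_y$ exists with probability bounded below. By (21), $E_y=\rho-(\kappa+o(1))\ell^{-2}$. Part (b) now follows from (20) and (22). ∎

## 7. Application to two examples

We consider the mixtures $p(k)=(1-f)\delta_{k,4}+f\delta_{k,8}$ of [1], for which $\rho=2\sqrt7$.

### 7.1. A majority of large degrees

For $f=0.9$ we have $\tau(\rho)\ge T(\rho)_{00}\ge b/\rho>1.283$. So $\Delta_c<0.78$, and Theorem 2 applies. Near the transition, the order parameter of a typical sample is close to $0$ or to $M(\Delta_c)>0$. It therefore cannot have the form $N^{-1/6}F(N^{1/3}(\Delta-\Delta_c)/\Delta_c)$.

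The cavity equations show why the transition is not continuous. The marginality condition (22) of [1] reads $b\,\mathbb Eg^2=1$, whereas $b\,\mathbb Eg^2\le b/q<1$ for all $\lambda\ge\rho$. A defect overtakes the extended state while that state is still stable.

### 7.2. A minority of large degrees

For $f=0.1$ we have $r(4)=9/11$ and $r(8)=2/11$. The norm $y(a)=(a-\sqrt{a^2-4})/2$ of $C_a$ is convex and decreasing. We always have $g\le x$, and $g\le1/(\rho-3x)$ at a vertex of degree four. Jensen's inequality, applied to the six terms at a vertex of degree eight, gives
$$\tau(\rho)\le\frac{27}{11}\,y(\rho-2x)+\frac{14}{11}\Big[\frac9{11}\,y\Big(\rho-\frac{6}{\rho-3x}\Big)+\frac2{11}\,x\Big]<0.96.$$
Thus $\Delta_c>1$. By Theorem 1, the first eigenvector is whp localized for every fixed $\Delta\in[0,1]$, even when all entries are positive. The change observed in [1] near $\Delta=0.611$, for $N\le1024$, does not persist as $N\to\infty$.

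## 8. Summary

For signed random graphs with a fixed, rational, non-degenerate degree distribution on $\{3,\dots,K\}$, the top of the spectrum consists of at most one cavity state and a Poisson family of localized states with spacing $(\log N)^{-1+o(1)}$. When $\Delta_c<1$, the transition is the crossing of the cavity eigenvalue with the highest localized level. This crossing determines both the scaling of the mean order parameter and the width of the window.

We have not shown that the unfolding $\mathcal N$ is asymptotically exponential, which would give a Gumbel law on a linear scale. The single degree model lies outside our assumptions, and its $N^{-1/3}$ scaling hypothesis is not addressed here.
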